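# Quasi-Likelihood Scatter Matrices and Independent Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract:** Oja, Sirkiä and Eriksson suggested that scatter matrices with the independence property might be obtained by maximizing a misspecified independent component likelihood. We show that this fails for every fixed non-normal working density that is common to the components, is symmetric, and satisfies monotonicity and growth conditions. For data with finite variances it succeeds with an explicit family having one shape parameter. A second family, with three shape parameters, does more: the global maximizer of its likelihood estimates the unmixing directions at the root-$n$ rate for all sources with finite variances, at most one of which is normal. The sources may be discrete or identically distributed. No parametric family that is regular at the normal distribution separates all such sources.

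**Keywords:** Affine Equivariance, Entropy Power, Fisher Consistency, Independence Property, Quasi-Maximum Likelihood, Source Separation.

## 1 Introduction

Consider a random sample $x_1,\dots,x_n$ from the *independent component (IC) model*

$$x=Az+\mu ,$$

where $A$ is a nonsingular $p\times p$ matrix, $p\ge2$, and the *sources* $z_1,\dots,z_p$ are independent and nondegenerate. A *scatter matrix* is a positive definite functional with $S(Ax+\mu)=AS(x)A'$. It has the *independence property* if it is diagonal whenever its argument has independent components.

Oja, Sirkiä and Eriksson (2006) showed that two such matrices recover the sources if the resulting kurtosis values are distinct, which excludes identically distributed sources. They obtained the independence property by symmetrization. At the end of their Section 2.5 they suggested a second construction, namely to fit the IC model by maximum likelihood with marginal densities that need not be the true ones.

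In this paper we find out how far this construction goes. Within a broad class of fixed working densities, it gives the independence property only for the covariance matrix. With one fitted shape parameter per component it gives a new scatter matrix with the property. With three, the same fit also separates all sources with finite variances, at most one of which is normal. Thus a parametric likelihood can be globally consistent for the whole semiparametric problem.

Section 2 treats the scatter matrices (Theorems 1 and 2). Section 3 treats source separation (Theorems 3 and 4) and discusses earlier work. Two examples follow in Section 4. Throughout, $b_j'$ is the $j$th row of $B$, $Z$ is a standard normal variable with density $\phi$, and $h(w)$ is the differential entropy of $w$.

## 2 Quasi-Likelihood and Scatter Matrices

### 2.1 Definitions

A *working family* $\mathcal Q$ is a set of univariate densities closed under changes of location, scale and sign. For a random variable $y$, put

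$$H(y)=\inf_{q\in\mathcal Q}\mathrm E[-\log q(y)],\qquad N(y)=e^{2H(y)} .$$

A density attaining the infimum of this cross-entropy is a *best fit* to $y$. Note that $N(cy+m)=c^2N(y)$. After the margins are profiled out, the negative log quasi-likelihood of an unmixing matrix $B$ is

$$L(B)=\sum_{j=1}^p H(b_j'x)-\log|\det B| .$$

**Definition 1** *A fit to $x$ consists of a global minimizer $B$ of $L$ and best fits $q_j$ to $b_j'x$. The fitted law has density $|\det B|\prod_jq_j(b_j'x)$.*

The set of fitted laws is affine equivariant. The quasi-likelihood scatter matrix is the covariance matrix of the fitted law; ties are treated in Section 2.2. If $\mathcal Q$ is generated by a single symmetric density $q$, we scale the rows of $B$ so that each $q_j$ is a translate of $q$, and use $(B'B)^{-1}$. This differs from the fitted covariance matrix by a constant factor, and is defined even if $q$ has no variance.

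Write $K(q)=\int\phi\log(\phi/q)$. The negative part of the integrand is at most $q$. Hence, for bounded $\psi$ and finite $K(q)$,

$$\Big|\int\psi\,\phi\log(\phi/q)\Big|\le\|\psi\|_\infty\,(K(q)+2). \tag{1}$$

### 2.2 Two Working Families

**Definition 2** *The families $\mathcal Q_1$ and $\mathcal Q_3$ are generated by the densities proportional to $e^{-\rho_\theta}$, where, respectively,*

$$\rho_\theta(x)=\frac{\cosh tx-1}{t^2},\qquad \theta=t\in[0,1],$$

$$\rho_\theta(x)=\frac{x^2}2+a_1\frac{1-\cos tx}{t^2}+a_2\frac{tx-\sin tx}{t^2},\qquad \theta=(a_1,a_2,t),\quad a_1^2+a_2^2\le\tfrac14,\quad t\in[0,1].$$

*At $t=0$ the functions are defined by continuity, and the densities are normal.*

In both cases the parameter set is compact, $\rho_\theta(x)$ is analytic in $(x,\theta)$, $\rho_\theta''\ge1/2$ and $\rho_\theta(x)\ge x^2/4$. For $\mathcal Q_3$ we also have $\rho_\theta''=1+a_1\cos tx+a_2\sin tx\le3/2$.

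**Lemma 1** *For either family, if $x$ has a finite nonsingular covariance matrix $\Sigma$, then fits exist and their covariance matrices form a compact set of positive definite matrices.*

**Proof** Absorb the marginal scales into $B$. The criterion is

$$\sum_j\Big(\mathrm E\rho_{\theta_j}(b_j'x+m_j)+\log\int e^{-\rho_{\theta_j}}\Big)-\log|\det B| .$$

It is lower semicontinuous by Fatou's lemma and finite for normal margins. Up to an additive constant it is at least

$$\tfrac14\operatorname{tr}(B\Sigma B')+\tfrac14\|B\,\mathrm Ex+m\|^2-\log|\det B| . \tag{2}$$

Its sublevel sets are therefore compact. The fitted covariance matrix is continuous in the parameters. *Q.E.D.*

For these families, let $S(x)$ be the matrix of largest determinant in the convex hull of the fitted covariance matrices. It is unique because $\log\det$ is strictly concave, so $S$ is a single-valued scatter matrix.

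Call $-\log q$, taken modulo additive constants, the *potential* of $q$. We group the potentials into *blocks*. Those of $\mathcal Q_3$ are the union, over $0<\omega^2\le\alpha$, of the blocks

$$\Big\{\tfrac12\alpha x^2+\beta x+c_1\cos\omega x+c_2\sin\omega x:\ \beta\in\mathbb R,\ \ c_1^2+c_2^2\le\frac{\alpha^2}{4\omega^4}\Big\}. \tag{3}$$

To see this, compare second derivatives, taking $t=|\omega|/\sqrt\alpha$ and the mode as the location. The potentials of $\mathcal Q_1$ are the union, over $\omega>0$ and $\alpha>0$, of the blocks

$$\{c_1e^{\omega x}+c_2e^{-\omega x}:\ c_1,c_2>0,\ c_1c_2\ge\tfrac14\}\quad\text{and}\quad\{\tfrac12\alpha x^2+\beta x:\ \beta\in\mathbb R\}.$$

Every block $C$ has the following properties.

- (i) It is a closed convex subset of a finite-dimensional space.
- (ii) If $r\in C$, then $r(\cdot+c)\in C$ for all real $c$.
- (iii) If $r\in C$ and $0<\lambda\le1$, then $r/\lambda$ is a potential of the same family.

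If $w$ has potential $r$, the cross-entropy of its density at $y$ is $\mathrm Er(y)+\log\int e^{-r}$. The right derivative of this expression along $r+\tau v$ at $\tau=0$ is

$$\Delta(v)=\mathrm Ev(y)-\mathrm Ev(w). \tag{4}$$

Dominated convergence justifies (4) for all directions used below, since $e^{-r}$ has Gaussian or doubly exponential tails.

### 2.3 Scatter Matrices and Independence

We use the entropy power inequality (Stam, 1959; Carlen and Soffer, 1991). If $w_1,\dots,w_l$, $l\ge2$, are independent with finite variances and finite entropies, then

$$e^{2h(w_1+\dots+w_l)}\ge\sum_ke^{2h(w_k)},$$

with equality only if all $w_k$ are normal. The next lemma transfers this inequality to our misspecified families.

**Lemma 2** *Let $\mathcal Q$ be $\mathcal Q_1$ or $\mathcal Q_3$. Let $y=y_1+\dots+y_l$, $l\ge2$, with independent nondegenerate summands of finite variance. Then*

$$N(y)\ge N(y_1)+\dots+N(y_l).$$

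*If equality holds, every best fit to $y$ is normal, and each $y_k$ has a normal best fit.*

**Proof** Let $q=e^{-r}$ be a best fit to $y$, and let $C$ be a block containing $r$. The members of $C$ are integrable under every $y_k$. For an exponential block this follows from $\prod_k\mathrm Ee^{\pm\omega y_k}=\mathrm Ee^{\pm\omega y}<\infty$.

Put $\lambda_k=N(y_k)/\sum_iN(y_i)$. Among the densities with potential in $C/\lambda_k$, let $q_k=e^{-r_k}$ minimize the cross-entropy at $y_k$. These densities form a closed subset of $\mathcal Q$ by (i) and (iii), so the minimum is attained by the proof of Lemma 1. Let $w_k$ have density $q_k$, with all $w_k$ and $y_k$ independent, and put

$$\delta_k=\mathrm Er_k(y_k)-h(w_k).$$

By (i) and (ii), the segment from $r_k$ to $r(\cdot+c)/\lambda_k$ lies in $C/\lambda_k$. The derivative (4) along it is nonnegative, that is,

$$\mathrm Er(y_k+c)-\mathrm Er(w_k+c)\ge\lambda_k\delta_k\qquad\text{for all }c .$$

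Replace the $y_k$ by the $w_k$ one at a time, conditioning on the other summands. With $w=\sum_kw_k$, this gives the first of the inequalities

$$\begin{aligned}
H(y)=\mathrm Er(y)&\ge \mathrm Er(w)+\sum_k\lambda_k\delta_k\ \ge\ h(w)+\sum_k\lambda_k\delta_k\\
&\ge\sum_k\lambda_k\big(h(w_k)-\tfrac12\log\lambda_k+\delta_k\big)\\
&\ge\sum_k\lambda_k\big(H(y_k)-\tfrac12\log\lambda_k\big)=\tfrac12\log\sum_kN(y_k).
\end{aligned}$$

The second is Gibbs' inequality. The third is the entropy power inequality followed by concavity of the logarithm. The fourth holds because $q_k\in\mathcal Q$.

If equality holds throughout, then the $w_k$ are normal, $q$ is the density of $w$, and each $q_k$ is a best fit to $y_k$. *Q.E.D.*

**Theorem 1** *Let $\mathcal Q$ be $\mathcal Q_1$ or $\mathcal Q_3$. If $x$ has independent nondegenerate components with finite variances, then every fitted law has independent components. In particular, $S$ has the independence property.*

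**Proof** Let $D=\operatorname{diag}(N(x_1),\dots,N(x_p))$, where $x_k$ now denotes the $k$th component. Lemma 2 and Hadamard's inequality give

$$L(B)\ge\tfrac12\sum_j\log(BDB')_{jj}-\log|\det B|\ge\tfrac12\log\det D=L(I). \tag{5}$$

At a fit both inequalities are equalities, and so $BDB'$ is diagonal. If a row has its only nonzero entry in column $k$, all other rows must then vanish in that column. After reordering, $B$ is thus the direct sum of a diagonal matrix and a possibly empty square matrix $B_0$ with at least two nonzero entries in each row.

Apply the equality case of Lemma 2 to the rows of $B_0$. Their fitted margins are normal, necessarily with variances $\operatorname{var}(b_j'x)$. The components they involve have normal best fits, so $N(x_k)=2\pi e\operatorname{var}(x_k)$ for these components. If $\Sigma_0$ is their covariance matrix, it follows that $B_0\Sigma_0B_0'$ is diagonal. The fitted law of this subvector is therefore normal with the diagonal covariance matrix $\Sigma_0$. *Q.E.D.*

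Section 4.2 shows that neither scatter matrix is in general proportional to the covariance matrix.

### 2.4 Why is a Shape Parameter needed?

The following result covers the logistic, Laplace, Huber, Student and non-normal exponential power densities.

**Theorem 2** *Let $\mathcal Q$ be generated by one non-normal density $q=e^{-\rho}$, where $\rho$ is even, continuous, and continuously differentiable off zero. Assume that $\chi(x)=x\rho'(x)$, with $\chi(0)=0$, is continuous, nondecreasing on $[0,\infty)$ and of polynomial growth. Then, for every $p\ge2$, there are independent sources with smooth positive densities at which the quasi-likelihood scatter matrix is unique and not diagonal. They can be taken arbitrarily close to normal in total variation.*

**Proof** We construct identically distributed $z_1,z_2$ for which the fit selects $z_1+z_2$ and $z_1-z_2$ and gives them different scales.

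*Step 1: the fit to a normal variable.* Consider $\mathrm E\rho(m+sZ)-\log s$ for $s>0$. As $\rho$ is nondecreasing in $|x|$ and unbounded, the unique minimum in $m$ is at $0$, with second derivative $\mathrm E\chi(sZ)/s^2>0$. At $m=0$ the first two derivatives in $\log s$ are

$$\mathrm E\chi(sZ)-1\qquad\text{and}\qquad\operatorname{cov}(\chi(sZ),Z^2)>0 .$$

Integrability of $q$ forces $\chi(\infty)>1$. Hence there is a unique minimizer, it has a nonsingular Hessian, and the criterion tends to infinity with $\|(m,\log s)\|$. Rescale $q$ so that the minimizer is $(0,1)$.

*Step 2: the directions of the fit.* Since $\rho$ is even and not quadratic, $\mathrm E[\rho(Z)He_{2\nu}(Z)]=c\ne0$ for some Hermite polynomial $He_{2\nu}$ with $\nu\ge2$. Let $\psi$ be even, smooth and compactly supported, with $\int\psi\phi=0$ and with $\psi\phi$ close to $He_{2\nu}\phi/c$ in the Schwartz topology. Give $z_1,z_2$ the density $f=\phi(1+\varepsilon\psi)$, and give the other sources the density $\phi(1-\varepsilon\psi)$.

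For a unit vector $u$, the density of $u'z$ is $\phi(1+O(\varepsilon))$ uniformly. By (1), its best fit is close to that of Step 1. The expectation $\mathrm E\rho(m+su'z)$ is smooth in all parameters, since a change of variables moves them into a Schwartz density. The implicit function theorem then shows that the best fit is unique and smooth in $(u,\varepsilon)$, and that

$$H(u'z)=H(Z)+\varepsilon\Psi(u)+O(\varepsilon^2)$$

in $C^2$ on the unit sphere. For a standard normal vector $\zeta$ we have $\mathrm E[\rho(u'\zeta)He_{2\nu}(\zeta_k)]=cu_k^{2\nu}$. So the choice of $\psi$ makes $\Psi$ as close as we wish, in $C^2$, to

$$\Psi_0(u)=u_1^{2\nu}+u_2^{2\nu}-\sum_{k\ge3}u_k^{2\nu}.$$

Put $v=u_1^2+u_2^2$. By convexity, Bernoulli's inequality and $(\nu-1)2^{1-\nu}\le1/2$,

$$u_1^{2\nu}+u_2^{2\nu}\ge2^{1-\nu}v^\nu\ge2^{1-\nu}v-\tfrac12v(1-v).$$

Also $\sum_{k\ge3}u_k^{2\nu}\le\sum_{k\ge3}u_k^4\le(1-v)^2$. Consequently

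$$\Psi_0(u)\ge2^{1-\nu}v-(1-v)+\tfrac12v(1-v).$$

Over the rows $u_j'$ of an orthogonal matrix, the values of $v$ sum to $2$. Thus $\sum_j\Psi_0(u_j)$ is minimized on the orthogonal group exactly at the matrix $U_0$ with rows

$$(e_1+e_2)'/\sqrt2,\quad(e_1-e_2)'/\sqrt2,\quad e_3',\ \dots,\ e_p',$$

up to their order and signs. This minimum is nondegenerate. Indeed, near $U_0$ the excess in the inequalities controls $1-v$ and $(u_1^2-u_2^2)^2$ for the first two rows, and $v$ and $\sum_{3\le k<l}u_k^2u_l^2$ for the others.

Now consider $L$ on the matrices $U$ with unit rows. At $\varepsilon=0$ it equals a constant minus $\log|\det U|$. This is minimal exactly on the orthogonal group, with positive definite Hessian in the transversal coordinates $u_i'u_j$, $i<j$. For small $\varepsilon>0$, minimizing over these coordinates leaves

$$\text{constant}+\varepsilon\sum_j\Psi(u_j)+O(\varepsilon^2)$$

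in $C^2$ on the orthogonal group. Hence, up to order and signs of rows, $L$ has a unique global minimizer $U$, which is nondegenerate and close to $U_0$.

Fix such an $\varepsilon$. The conclusion persists if $z_1,z_2$ are both given the density $f+\delta k$, where $k$ is odd, smooth and compactly supported and $\delta$ is small. Let $T$ be the exchange of the first two coordinates or the sign change of a later one. Then $Tz$ has the law of $z$, and $U_0T=JU_0$ for a diagonal sign matrix $J$. Uniqueness gives $UT=JU$. These relations determine the direction of every row, so $U=U_0$.

*Step 3: the scales of the fit.* The first two rows of the fitted $B$ are $s_\pm(e_1\pm e_2)'$. The scatter matrix is unique, and its $(1,2)$ entry is $(s_+^{-2}-s_-^{-2})/4$. At $\delta=0$ we have $s_+=s_-$, and for the calculation we rescale $z_1,z_2$ so that this value is $1$.

The densities of $z_1+z_2$ and $z_1-z_2$ are

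$$f*f+2\delta\,f*k+\delta^2\,k*k\qquad\text{and}\qquad f*f-\delta^2\,k*k .$$

Write $W_g(m,s)=\int\rho(m+sx)g(x)\,dx$, and put

$$R(s)=W_{k*k}(0,s),\qquad M(s)=\partial_mW_{f*k}(0,s),\qquad V(s)=\partial_m^2W_{f*f}(0,s).$$

Here $V(s)>0$ near $s=1$. After minimization over $m$, the two criteria are, in $C^2$ near $s=1$,

$$G(s)+\delta^2\big(R(s)-2M(s)^2/V(s)\big)+O(\delta^3)\qquad\text{and}\qquad G(s)-\delta^2R(s),$$

where $G(s)=W_{f*f}(0,s)-\log s$ and $G''(1)>0$. Therefore

$$s_+-s_-=-\frac{2\delta^2\,\Gamma(k)}{G''(1)}+O(\delta^3),\qquad \Gamma(k)=(R-M^2/V)'(1).$$

*Step 4: some $k$ has $\Gamma(k)\ne0$.* Differentiation gives

$$\Gamma(k)=\iint\chi(x+y)k(x)k(y)\,dx\,dy-\int ak\int bk ,$$

where $a=\rho'*f$ and $b$ are smooth odd functions not depending on $k$. Suppose that $\Gamma$ vanishes for all odd test functions. By polarization,

$$\chi(x+y)-\chi(x-y)=a(x)b(y)+b(x)a(y).$$

Taking $y=x$ shows that $\chi$ is smooth. Differentiating in $y$ at $0$ shows that $\chi'$, $\chi'''$ and $\chi^{(5)}$ lie in the span of $a$ and $b$, so they are linearly dependent. Solve this differential equation, using that $\chi$ is even and of polynomial growth. Then $\chi'$ lies in the span of one of the pairs

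$$\{x,x^3\},\quad\{x,\sin tx\},\quad\{\sin tx,\sin t'x\},\quad\{\sin tx,x\cos tx\}.$$

Since $\chi'\ge0$ on $(0,\infty)$ and $\chi'\not\equiv0$, only the first two pairs are possible.

Suppose $\chi'=\alpha x+\beta\sin tx$ with $\beta\ne0$ and $t>0$. Then $\alpha>0$, so the span of $a$ and $b$ is that of $x$ and $\sin tx$. But

$$a=\alpha x/2+(\beta/t)\,g*f,\qquad g(x)=(1-\cos tx)/x .$$

Since $g*f$ tends to zero at infinity, it must vanish identically. This is impossible, as the Fourier transforms of $g$ and $f$ are both nonzero on an interval $(0,\omega_0)$.

In the remaining case $\rho=\rho(0)+\alpha x^2+\beta x^4$ with $\alpha\ge0$, and $\beta>0$ because $q$ is not normal. Choose $k$ with $\int xk=0\ne\int x^3k$. Then $R=0$, and $M^2/V$ is a positive multiple of $s^6/(\alpha+6\beta\sigma^2s^2)$, where $\sigma^2$ is the variance of $f*f$. This function has a positive derivative, so $\Gamma(k)\ne0$, a contradiction. *Q.E.D.*

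## 3 Independent Component Analysis

### 3.1 Problem

A matrix $B$ *separates* the sources if $BA$ has exactly one nonzero entry in each row and column. This asks for more than the independence property. The normal working family has that property, but it cannot distinguish between whitening matrices.

We look for a family whose fits separate the sources whenever the variances are finite and at most one source is normal. Adding shape parameters in the usual way cannot achieve this.

**Definition 3** *Let $\mathcal Q=\{q_\xi:\xi\in\Xi\subset\mathbb R^d\}$, with location and scale included in $\xi$. The family is regular at the normal distribution if $K(q_\xi)$ attains a finite minimum $K_0$ at finitely many points $\xi_i$, and*

$$K(q_\xi)\ge K_0+c\min\big(1,\min_i\|\xi-\xi_i\|^2\big),$$

$$\log q_\xi=\log q_{\xi_i}+(\xi-\xi_i)'\ell_i+O(\|\xi-\xi_i\|^2)\quad\text{in }L^1(\phi)\text{ as }\xi\to\xi_i,$$

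*for some $c>0$ and some vector functions $\ell_i$ with entries in $L^1(\phi)$.*

The family need not contain the normal densities.

**Theorem 3** *Let $\mathcal Q$ be regular at the normal distribution and let $p\ge2$. There are sources with all moments finite, exactly one of them normal, for which a non-separating matrix has the same value of $L$ as the separating matrices.*

**Proof** Let $z_2$ be standard normal, and let all other sources have density $\phi(1+\varepsilon\psi)$ with $\psi$ bounded. Then $(z_1\pm z_2)/\sqrt2$ has density $\phi(1+\varepsilon\bar\psi)$, where $\bar\psi(x)=\mathrm E\psi((x+Z)/\sqrt2)$.

Choose $\psi\neq0$ so that both $\psi\phi$ and $\bar\psi\phi$ integrate to zero against $1$, $x$, $x^2$, all $\log q_{\xi_i}$ and all entries of the $\ell_i$. This is possible because there are only finitely many linear conditions. The perturbed sources have mean $0$ and variance $1$, and hence are not normal.

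For both $\psi$ and $\bar\psi$, the left side of (1) with $q=q_\xi$ is at most a constant times $K(q_\xi)-K_0$. Near the $\xi_i$ this follows from Definition 3, and elsewhere from (1). For small $\varepsilon$ the minimum cross-entropy is therefore unchanged:

$$H(z_1)=H(z_2)=H\big((z_1\pm z_2)/\sqrt2\big).$$

So rotating the first two sources by $\pi/4$ does not change $L$. *Q.E.D.*

### 3.2 Separation with Three Shape Parameters

The family $\mathcal Q_3$ escapes Theorem 3 because $t$ is not identified when $a_1=a_2=0$. Its scores at the normal density span an infinite-dimensional space.

**Lemma 3** *Let $y$ have mean $0$ and variance $1$, and let $r$ be the potential of a best fit in $\mathcal Q_3$. If $y$ is normal, then $r''=1$. Otherwise $r$ is not quadratic, and $\mathrm Er''(y)>1$.*

**Proof** The first claim is Gibbs' inequality. If $r$ is quadratic, it must be $x^2/2$. By (3), the directions $\pm\cos\omega x$ and $\pm\sin\omega x$ are then feasible for all $0<\omega\le1$. So (4) gives $\mathrm Ee^{i\omega y}=e^{-\omega^2/2}$ near zero. Thus $y$ has the normal moments and is normal.

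For non-normal $y$, write $r=\alpha x^2/2+\beta x+g$ as in (3), with $g\ne0$, and let $w$ have potential $r$. The directions $\pm x$, $x^2$ and $-g$ are feasible. Hence

$$\mathrm Ew=0,\qquad \mathrm Ew^2\le1,\qquad \mathrm Eg(y)\le \mathrm Eg(w).$$

Since $r''=\alpha-\omega^2g$, we obtain

$$\mathrm Er''(y)\ge\mathrm Er''(w)=\mathrm Er'(w)^2>1/\mathrm Ew^2\ge1 .$$

The strict inequality is Cauchy–Schwarz applied to $\mathrm E[wr'(w)]=1$, as $r'$ is not linear. *Q.E.D.*

We come to the main result.

**Theorem 4** *In the IC model, assume that the sources have finite variances and that at most one is normal. Use the working family $\mathcal Q_3$.*

*(a) Every fit to $x$ separates the sources.*

*(b) Almost surely, fits to the empirical distribution exist for all large $n$. For any measurable choice $\hat B$ of such a fit,*

$$\hat BA=\hat P\hat D(I+\hat E),$$

*where $\hat P$ is a permutation matrix, $\hat D$ is diagonal, $\hat E\to0$ almost surely, and $\hat E=O_P(n^{-1/2})$.*

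**Proof** By equivariance we may take $x=z$, with standardized sources.

(a) At a fit, equality holds in (5). If a row had two nonzero entries, Lemma 2 would give two sources with normal best fits. Both would be normal by Lemma 3.

(b) Write $\mathbb P_n$ for the sample average. The sample mean and covariance matrix converge almost surely. By (2) and comparison with normal margins, sample fits eventually exist and have their parameters in a fixed compact set. On this set the integrand of the criterion is continuous and bounded by a multiple of $1+\|z\|^2$. The uniform law of large numbers shows that the sample fits approach the set of population fits almost surely.

By (a), after reordering the rows, $\hat B=\hat D(I+\hat E)$, where $\hat E$ has zero diagonal and tends to zero. Write $r_\eta(x)=\rho_\theta(dx+m)$ with $\eta=(d,m,\theta)$. The fitted $\hat\eta_j$, in which $d=\hat D_{jj}$, approaches the compact set $\Theta_j$ of parameters of the best fits to $z_j$.

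Keep the $\hat\eta_j$ fixed and replace $\hat E$ by $0$. This cannot decrease the sample criterion. Taylor expansion therefore gives

$$0\ge\sum_{j\ne k}\hat E_{jk}\,\mathbb P_n[r_{\hat\eta_j}'(z_j)z_k]+\frac12\sum_{j<k}\big(\hat\kappa_j\hat E_{jk}^2+2\hat E_{jk}\hat E_{kj}+\hat\kappa_k\hat E_{kj}^2\big)+o_P(\|\hat E\|^2), \tag{6}$$

where $\hat\kappa_j$ is $\mathrm Er_\eta''(z_j)$ evaluated at $\eta=\hat\eta_j$. The cross terms come from the determinant. For the other second-order terms we used independence and the uniform law of large numbers for $r_\eta''(z_j+e'z)z_kz_l$, which applies because $r_\eta''$ is bounded.

By Lemma 3 and compactness, $\liminf\hat\kappa_j>1$ for a non-normal source, and $\hat\kappa_j\to1$ for a normal one. Every pair contains a non-normal source. Hence the quadratic form in (6) is eventually at least $c\|\hat E\|^2$ for some $c>0$.

It remains to bound the linear term. The functions $r_\eta'(z_j)z_k$, $j\ne k$, have mean zero, and

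$$\rho_\theta'(u)=u+a_1\frac{\sin tu}t+a_2\frac{1-\cos tu}t .$$

For a non-normal source, $t$ is bounded away from zero near $\Theta_j$, since $t=0$ gives a normal density. There the functions are Lipschitz in $\eta$ with constant $C(1+|z_j|)|z_k|$. For a normal source they are Lipschitz with constant $C(1+z_j^2)|z_k|$. Both constants are square integrable by independence.

A class of square integrable functions indexed by a bounded Euclidean set, with a square integrable Lipschitz constant, is Donsker (van der Vaart, 1998, Example 19.7). So the averages in (6) are $O_P(n^{-1/2})$, and (6) yields

$$(c+o_P(1))\|\hat E\|^2\le O_P(n^{-1/2})\|\hat E\| .$$

This proves the rate. *Q.E.D.*

### 3.3 Discussion

Quasi-likelihood estimation in the IC model goes back to Pham and Garat (1997). The quadratic form in (6) is the usual local stability form (Amari, Chen and Cichocki, 1997). It is known that a fixed nonlinearity cannot be stable for all sources (Mathis and Douglas, 2002). That fact does not imply Theorem 2, since a fit may mix the sources and still have a diagonal scatter matrix, as happens at $\delta=0$ in our proof. For other work on the independence property, see Nordhausen and Tyler (2015) and Virta (2016).

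The closest precedent for Theorems 1 and 4 is Samworth and Yuan (2012). They maximize the likelihood over *all* log-concave margins, and show that this preserves independence and gives a consistent estimator. Our results replace that infinite-dimensional class by a compact three-parameter set of log-concave shapes, and give the root-$n$ rate. We know of no earlier parametric likelihood proved to be globally consistent for all identifiable sources with finite variances. Outside the likelihood framework, root-$n$ consistency for general sources is known for contrasts based on characteristic functions (Eriksson and Koivunen, 2003; Chen and Bickel, 2005). JADE needs finite fourth moments and at most one source with zero excess kurtosis (Miettinen et al., 2015).

The passage from a superadditive scale to a contrast in (5) is a known device (Huber, 1985; Pham, 2000). Maximum entropy bounds were used in ICA by Hyvärinen (1998), and minima of several such bounds by Li and Adali (2010). The new step is Lemma 2: for our blocks, the minimum of the bounds satisfies the entropy power inequality exactly.

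The results have limits. They concern global maximizers of a non-concave likelihood, and we make no claim about algorithms or robustness. Theorem 2 does not cover skew working densities or different densities for different components. We do not know whether a comparable analytic family with two shape parameters satisfies Theorem 4.

## 4 Two Examples

### 4.1 The Laplace Working Density

Let $z_1,z_2$ be independent Bernoulli variables with success probability $3/8$. For the Laplace density, the fitted scale of $b'z$ is its mean absolute deviation $\sigma(b)$ about the median. The fit maximizes $|\det B|$ subject to $\sigma(b_j)\le1$.

The norm $\sigma$ is linear on each sector in which the four values of $b'z$ keep their order. The vertices of its unit ball therefore lie among the directions $\pm(1,0)$, $\pm(0,1)$, $\pm(1,1)$ and $\pm(1,-1)$. At these vectors $32\sigma$ equals $12$, $12$, $17$ and $15$.

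As the determinant is bilinear, it suffices to compare pairs of these vectors. The quantity $32^2\sigma(b_1)\sigma(b_2)/|\det B|$ equals $144$ for the two axes, $180$ or $204$ for an axis and a diagonal, and $127.5$ for the two diagonals. The fit thus selects $z_1+z_2$ and $z_1-z_2$. Its scatter matrix assigns to the two independent sources the correlation

$$\frac{17^2-15^2}{17^2+15^2}=\frac{32}{257}.$$

With $\mathcal Q_3$, the scatter matrix is diagonal and the fit separates these sources, although they are identically distributed.

### 4.2 A Binary and a Normal Source

Let $z_1=\pm1$ with equal probabilities, and let $z_2$ be standard normal and independent of $z_1$. Then $\operatorname{cov}(z)=I$. We show that $S(z)=\operatorname{diag}(\sigma^2,1)$ with $\sigma^2<1$ for both families. By the proof of Theorem 1, it suffices to show that a variable $w$ following any best fit to $z_1$ is non-normal and has variance below $1$.

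For $\mathcal Q_1$, the cross-entropy of $\rho_t$ at $z_1$ equals that of the best normal fit minus $t^2/12+o(t^2)$. So $w$ is not normal. Its potential is $c\cosh\omega x$, since the optimal location is $0$. Stationarity in the scale gives $c\omega\sinh\omega=1$, while integration by parts gives $\mathrm E[c\omega w\sinh\omega w]=1$. As $x\sinh\omega x$ is an increasing, strictly convex function of $x^2$, Jensen's inequality gives $\mathrm Ew^2<1$.

For $\mathcal Q_3$, use the notation of Lemma 3, whose proof shows that $w$ is non-normal, $\Delta(x)=0$ and $\mathrm Ew^2\le1$. Suppose that $\mathrm Ew^2=1$. The direction $r$ is feasible by (iii), so $\Delta(g)=\Delta(r)\ge0$. Optimality in the block gives $\Delta(\tilde g)\ge\Delta(g)\ge0$ for every trigonometric part $\tilde g$ allowed in (3). These form a symmetric set, so $\mathrm E\cos\omega w=\cos\omega$.

On the other hand, $r''\ge\alpha/2$ implies $\operatorname{var}(w)\le2/\alpha$, and hence $\omega^2\le\alpha\le2$. The function $\cos\sqrt u$ is strictly convex on $[0,\pi^2]$ and attains its minimum at $\pi^2$. Its tangent at $\omega^2$ therefore lies strictly below it at every other $u\ge0$. Substituting $u=\omega^2w^2$ and taking expectations gives $\mathrm E\cos\omega w>\cos\omega$, a contradiction.
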